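# The critical inertia of parallel algorithms for split common fixed point problems with proximal mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a constant inertial parameter can be in the parallel Krasnosel'skiĭ–Mann algorithm for the general split common fixed point problem, when no summability condition is imposed on the iterates. Assume that the mappings are proximal mappings (for instance, projections), that the step sizes are at most $1/\|A_i\|^2$, and that a solution exists. Then the algorithm converges weakly for all such problems and all constant relaxations in $(0,1]$ if and only if the inertia is below an explicit algebraic number $\vartheta_2=0.924\ldots$. The theory of averaged operators gives only $0.236\ldots$. Four planes in $\mathbb R^4$ form a worst case. Below $\vartheta_2$, a viscosity version converges strongly, again without a condition on the iterates. Both results extend to convex combinations of compositions of $m\ge2$ proximal mappings, with an explicit threshold $\vartheta_m$.

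**MSC:** 47H09; 47H10; 47J25; 90C25

**Keywords:** Inertial methods; Proximal mappings; Split common fixed point problems; Nearly contractive mappings; Zames–Falb multipliers

## 1 Introduction

Let $\mathcal H,\mathcal K_1,\dots,\mathcal K_p$ be real Hilbert spaces, let $U_i:\mathcal H\to\mathcal H$ and $T_i:\mathcal K_i\to\mathcal K_i$ be mappings, and let $A_i:\mathcal H\to\mathcal K_i$ be bounded and linear. Chen, Sahu and Wong [6] studied the following extension of a problem of Censor and Segal [4].

*General Split Common Fixed Point Problem* (GSCFPP)

$$\text{Find } x \text{ such that } x\in\operatorname{Fix}(U_i)\text{ and } A_ix\in \operatorname{Fix}(T_i),\quad i=1,\dots,p.$$

We denote its solution set by $\Gamma$. The method of [6] pairs each $U_i$ with one $T_i$ and averages the pairs:

$$S=\sum_{i=1}^p\omega_iU_iV_i,\qquad V_i=I-\gamma_iA_i^*(I-T_i)A_i,\qquad \omega_i>0,\quad \sum_i\omega_i=1. \tag{1.1}$$

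Chen [5] added inertia:

$$z_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-s_n)z_n+s_nSz_n. \tag{1.2}$$

For strongly quasi-nonexpansive $U_i$ and demicontractive $T_i$, weak convergence was proved in [5] under the condition of Álvarez and Attouch [1],

$$\sum_n\vartheta_n\|x_n-x_{n-1}\|^2<\infty. \tag{1.3}$$

Strong convergence of a viscosity version with weights $t_n\to0$ was proved under the condition $\vartheta_n\|x_n-x_{n-1}\|/t_n\to0$. Both conditions concern the unknown orbit, and they are enforced by cutting $\vartheta_n$ during the run. In the experiment of [5], the mappings are projections and $\vartheta_n\le0.8$. Is the cutting needed there? How much constant inertia does the paired operator (1.1) tolerate?

Let $U_i,T_i$ be proximal mappings, $\gamma_i\|A_i\|^2\le1$, $s_n\equiv1$ and $\vartheta_n\equiv\vartheta$. The known answers are far apart.

- If $p=1$, then (1.2) is an inertial forward–backward method for a convex function, and every $\vartheta<1$ is allowed [2, 8].
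- If $p\geq2$, there is in general no such function, but $S$ is $2/3$-averaged. The condition $\eta(1-\vartheta+2\vartheta^2)<(1-\vartheta)^2$ for $\eta$-averaged operators [13, Sect. 4.1] then gives $\vartheta<\sqrt5-2=0.236\ldots$. We know of no better bound for (1.1). Larger inertia has been used in modified schemes, such as the alternated one in [19].

We show that the exact bound for this class is the least $\vartheta\ge0$ for which

$$\Pi_\vartheta(h)=3(1-\vartheta)^2(1+\vartheta)+(12-6\vartheta-9\vartheta^2)h+(19-3\vartheta-5\vartheta^2-\vartheta^3)h^2+15h^3+6h^4+h^5 \tag{1.4}$$

has a positive zero. This number $\vartheta_2$ lies between $0.924$ and $0.925$. It depends neither on the dimension nor on $p\ge2$, and nonlinear problems are no worse than linear ones.

The proof uses the multipliers of Zames and Falb [23] and Willems and Brockett [21], together with the continuation argument of Megretski and Rantzer [14]. Such multipliers are an established tool for momentum methods [11]. For one smooth strongly convex function they give exact rates, which can be worse than the rates on quadratics [17]. Our linear example uses the known extremal configurations for Bargmann invariants [12, 18, 22]; see also [9]. The main work is to construct multipliers that lose nothing against this example. The paired operator is the hardest case, and needs a separate interpolation argument (Lemma 3.5).

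Section 2 collects the tools. Section 3 proves weak convergence, sharpness and strong convergence. Section 4 applies the results to the GSCFPP and to split variational inclusions. Section 5 gives an example.

## 2 Preliminaries

A *proximal mapping* is an operator $P=(I+\partial f)^{-1}$, where $f$ is proper, convex and lower semicontinuous. The identity and all metric projections are examples. We use the following standard facts [3, 15].

- A proximal mapping $P$ is firmly nonexpansive, and $I-P$ is the gradient of a convex function.
- If $g$ is convex and $\nabla g$ is $1$-Lipschitz, then $I-\nabla g$ is a proximal mapping.
- Proximal mappings are preserved by convex combinations, by direct sums, and by conjugation with translations, dilations and unitary maps.
- If $S$ is nonexpansive, then $I-S$ is demiclosed at zero.

An operator $T$ with a fixed point is *strongly quasi-nonexpansive* if, for some $\alpha>0$, we have $\|Tx-z\|^2\le\|x-z\|^2-\alpha\|x-Tx\|^2$ for all $x$ and all $z\in\operatorname{Fix}(T)$. Compositions of proximal mappings are averaged, so they have this property whenever they have a fixed point.

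**Lemma 2.1** ([6]; see [5, Lemma 3.3]) *Let all $U_i,T_i$ be strongly quasi-nonexpansive, $\gamma_i>0$, $\gamma_i\|A_i\|^2\le1$ and $\Gamma\ne\emptyset$. There is $c>0$ such that, for $x\in\mathcal H$ and $z\in\Gamma$,*

$$\|Sx-z\|^2\le\|x-z\|^2-c\sum_i\big(\|(I-T_i)A_ix\|^2+\|V_ix-U_iV_ix\|^2\big).$$

*In particular, $\operatorname{Fix}(S)=\Gamma$.*

**Lemma 2.2** ([16]) *Let $D\subset\mathcal H$ be nonempty. If $\lim_n\|x_n-z\|$ exists for every $z\in D$, and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

**Lemma 2.3** ([1]) *Let $\varphi_n,\delta_n\ge0$, $\sum\delta_n<\infty$ and $0\le\vartheta<1$. If $\varphi_{n+1}-\varphi_n\le\vartheta(\varphi_n-\varphi_{n-1})+\delta_n$ for all $n\ge1$, then $\{\varphi_n\}$ converges.*

For a square-summable sequence $(u_n)_{n\in\mathbb Z}$, put $\hat u(w)=\sum u_nw^n$ for $|w|=1$, with values in the complexified space. Sequences indexed by $n\ge1$ are extended by zero. The symbol $\oint$ denotes the mean over the unit circle, and $\|\cdot\|_2$ denotes the $\ell^2$ or $L^2$ norm.

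**Definition 2.4** A function $M(w)=\sum_{k\in\mathbb Z}c_kw^k$ on the unit circle is *admissible* if the $c_k$ are real and absolutely summable, $c_k\le0$ for $k\ne0$, and $M(1)\ge0$.

**Lemma 2.5** (cf. [21, 23]) *Let $P$ be a proximal mapping, $a\in\mathcal H$, $(u_n)$ square-summable, and $v_n=P(a+u_n)-Pa$. If $M$ is admissible, then $\oint\operatorname{Re}\langle M\hat v,\hat v-\hat u\rangle\le0$.*

*Proof* Write $P=(I+\partial f)^{-1}$ and put $D_n=f(Pa+v_n)-f(Pa)-\langle a-Pa,v_n\rangle$. The subgradient inequality gives

$$0\le D_n\le\langle v_n,u_n-v_n\rangle,\qquad D_n-D_{n-k}\le\langle v_n-v_{n-k},u_n-v_n\rangle.$$

Thus $(D_n)$ is summable. Summing over $n$ proves the claim for $M=1$ and for $M=1-w^k$. Finally, $M=M(1)+\sum_{k\ne0}|c_k|(1-w^k)$. ∎

Let $\mathcal D$ be the set of power series $Q(w)=q_0-\sum_{k\ge1}q_kw^k$ with $q_1\ge q_2\ge\dots\ge0$ and $\sum_{k\ge1}q_k\le q_0$. Parts (a) and (b) below are discrete forms of ideas from Wiener–Hopf theory [20, 10]. All powers are principal.

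**Lemma 2.6**

(a) *If $Q,Q'\in\mathcal D$, then $Q\overline{Q'}$ is admissible.*

(b) *If $1\ge r_1>\dots>r_l>0$ and every partial sum $a_1+\dots+a_j$ lies in $[0,1]$, then $\prod_j(1-r_jw)^{a_j}\in\mathcal D$.*

(c) *Let $N\ge3$, $0<\vartheta<1$ and $\rho=\vartheta/(1+\vartheta)$. If $(2+\vartheta)^2\le2N$, then $(1-w)^{1-2/N}(1-\rho w)^{-(1-1/N)}\in\mathcal D$.*

*Proof* (a) For $k\ge1$, the coefficient of $w^k$ is $-q_kq_0'+\sum_{l\ge1}q_{k+l}q_l'\le0$. Negative $k$ are treated symmetrically, and $Q(1)Q'(1)\ge0$.

(b) By continuity of the coefficients, we may assume that the partial sums lie in $(0,1)$. Let $Q$ be the product, and put $a(x)=\sum_{r_jx>1}a_j$. Moving the contour in Cauchy's formula onto the cut $[1,\infty)$ gives

$$q_k=\frac1\pi\int_1^\infty|Q(x)|\sin(\pi a(x))\,x^{-k-1}\,dx,\qquad k\ge1. \tag{2.1}$$

So the $q_k$ are nonnegative and nonincreasing. Since $Q>0$ on $[0,1)$, their sum is at most $q_0$.

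(c) Formula (2.1) still holds, and it shows that $q_k\to0$. Now $\sin(\pi a(x))$ is positive for $\rho x<1$ and negative for $\rho x>1$. Hence $\rho^{-k}(q_k-q_{k+1})$ is nondecreasing in $k$. Direct expansion gives

$$q_1-q_2=\frac{1-1/N}{(1+\vartheta)^2}\Big(1-\frac{(2+\vartheta)^2}{2N}\Big)\ge0.$$

So the $q_k$ decrease to $0$, and we conclude as in (b). ∎

We say that a function $\chi$ on $(0,\pi)$ has the bounded *density* $d$ if

$$\chi(\tau)=\sin\tau\int_{-1}^1\frac{d(r)\,dr}{1-2r\cos\tau+r^2}.$$

The next lemma is a variation-diminishing property of this kernel.

**Lemma 2.7** *Let $\chi$ have density $d$, and let $\chi(\tau_0)=0$ for some $\tau_0\in(0,\pi)$.*

(a) *If $d\le0$ on $(-1,r_1)$ and $d\ge0$ on $(r_1,1)$, then $\chi'(\tau_0)\le0$.*

(b) *If $\chi'(\tau_0)=0$, $d\le0$ on an interval $(r_1,r_2)$, and $d\ge0$ outside it, then $\chi\ge0$ on $(0,\pi)$.*

*Proof* Put $k(r)=d(r)/(1-2r\cos\tau_0+r^2)$ and $v(r)=2r/(1-2r\cos\tau_0+r^2)$. The function $v$ is strictly increasing on $(-1,1)$, and

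$$\frac{\chi(\tau)}{\sin\tau}=\int\frac{k(r)\,dr}{1+(\cos\tau_0-\cos\tau)v(r)},\qquad \int k=0,\qquad \chi'(\tau_0)=-\sin^2\tau_0\int vk.$$

In (a), $\int vk=\int(v-v(r_1))k\ge0$. In (b), $\int vk=0$, and $1/(1+(\cos\tau_0-\cos\tau)v)$ is a convex function of $v$. Subtracting its affine interpolant at $v(r_1)$ and $v(r_2)$ leaves the first integral unchanged and makes the integrand nonnegative. ∎

## 3 Iterative algorithms for GSCFPP

**Definition 3.1** For $m\ge2$, let $\mathcal S_m$ be the class of finite convex combinations

$$S=\sum_i\omega_iP_{i,m}\cdots P_{i,1},$$

where the $P_{i,j}$ are proximal mappings on $\mathcal H$.

The class $\mathcal S_m$ is convex, contains $I$, and consists of nonexpansive operators.

**Lemma 3.2** *If $U_i,T_i$ are proximal mappings, $\gamma_i>0$ and $\gamma_i\|A_i\|^2\le1$, then the operator (1.1) belongs to $\mathcal S_2$.*

*Proof* Write $I-T_i=\nabla g_i$ with $g_i$ convex. Then $V_i=I-\nabla(\gamma_i\,g_i\circ A_i)$, and this gradient is $1$-Lipschitz. So $V_i$ is a proximal mapping. ∎

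For $0\le\vartheta<1$, put

$$N=m+1,\qquad \rho=\frac{\vartheta}{1+\vartheta},\qquad E(w)=1+\vartheta-\vartheta w=(1+\vartheta)(1-\rho w),\qquad \nu(w)=wE(w).$$

For $w=e^{-\mathrm i\tau}$ with $0<\tau\le\pi$, put $\alpha_r=\arg(1-rw)$ and $\psi=\tau-\alpha_\rho$. Then

$$\alpha_1=\frac{\pi-\tau}{2},\qquad \nu=|E|e^{-\mathrm i\psi},\qquad |E|^2=1+2\vartheta(1+\vartheta)(1-\cos\tau).$$

In particular, $1\le|E|\le3$. Since $0\le\alpha_\rho\le\tan\alpha_\rho\le\vartheta\tau$, we also have $(1-\vartheta)\tau\le\psi\le\tau$.

**Definition 3.3** Let

$$\Lambda_m(\vartheta,\tau)=N\ln\frac{\cos((\pi-\psi)/N)}{\cos(\pi/N)}-\ln|E|=\int_{\pi-\psi}^{\pi}\tan\frac xN\,dx-\ln|E|.$$

The *critical inertia* $\vartheta_m$ is the least $\vartheta\in[0,1)$ such that $\Lambda_m(\vartheta,\tau)\le0$ for some $\tau\in(0,\pi]$.

**Lemma 3.4** *The number $\vartheta_m$ exists and is positive, and $\Lambda_m(\vartheta_m,\tau)=0$ for some $\tau\in(0,\pi]$. The number $\vartheta_2$ is the least $\vartheta\ge0$ for which (1.4) has a positive zero. Moreover, $0.924<\vartheta_2<0.925$ and $\vartheta_3\le0.82$.*

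*Proof* Let $m=2$ and $\vartheta>0$, and put $y=1+h=|E|^{2/3}$. Apply the function $x^3-3x$, which increases on $[1,\infty)$, to $2\cos((\pi-\psi)/3)$ and to $|E|^{1/3}$. This shows that $\Lambda_2$ has the sign of $3y^2-y^3-2\operatorname{Re}\nu$. Substitute

$$\operatorname{Re}\nu=1+(3\vartheta-1)(1-\cos\tau)-2\vartheta(1-\cos\tau)^2,\qquad 1-\cos\tau=\frac{y^3-1}{2\vartheta(1+\vartheta)}.$$

The result is $3y^2-y^3-2\operatorname{Re}\nu=h\,\Pi_\vartheta(h)/(\vartheta(1+\vartheta)^2)$.

The coefficients of $\Pi_\vartheta$ are nonincreasing in $\vartheta\in[0,1]$. For $h\ge0$, the inequality $h(h-0.05)^2\ge0$ gives

$$\Pi_{0.924}(h)\ge0.0333-1.228h+11.17h^2+15h^3\ge0.0333-1.2655h+12.67h^2>0.$$

On the other hand, $\Pi_{0.925}(0.05)<-0.0002$. For $\vartheta\in[0.924,1)$, the range of $h$ contains $(0,1]$, and $\Pi_\vartheta>0$ on $[1,\infty)$. This gives the claims about $\vartheta_2$.

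For general $m$, we have $\Lambda_m\le\Lambda_2$, and $\tan x\ge x$ gives

$$\Lambda_m\ge\frac{(1-\vartheta)\tau(2\pi-\tau)}{2N}-\vartheta(1+\vartheta)(1-\cos\tau).$$

So $\Lambda_m>0$ when $\vartheta$ is small. It is also positive when $\tau$ is small, uniformly in $\vartheta\le0.925$. The first assertion follows by compactness and continuity.

Finally, $\Lambda_3$ has the sign of $1+\sin(\psi/2)-|E|^{1/2}$. At $\vartheta=0.82$ and $\cos\tau=0.85$, we have $|E|^2=1.44772$ and $\operatorname{Re}\nu=1.1821$. Hence $|E|^{1/2}>1.095$, $\cos\psi>0.982$ and $\sin(\psi/2)<0.095$. Thus $\Lambda_3<0$ there. ∎

In the next three lemmas we fix $0<\vartheta<\vartheta_m$. The $N$th roots of $\nu$ are $\sigma_l=|E|^{1/N}e^{\mathrm i(2\pi l-\psi)/N}$. Put

$$\phi_*=\frac{\pi-\psi}N=\frac{2\alpha_1+\alpha_\rho}N.$$

Since $\Lambda_m>0$, for all $l$ and all $\tau\in(0,\pi]$ we have

$$\operatorname{Re}\big[e^{-\mathrm i\phi_*}(1-\sigma_l)\big]=\cos\phi_*-|E|^{1/N}\cos\frac{(2l-1)\pi}{N}>0. \tag{3.1}$$

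For $m\ge3$ we shall build a multiplier with argument $\phi_*$. For $m=2$ that construction fails, and we replace $\phi_*$ as follows.

**Lemma 3.5** *Let $m=2$. There are $a\in[0,\frac23]$ and $b\in[\frac23,1]$ such that*

$$\phi_{a,b}=a(\alpha_1-\alpha_\vartheta)+b(\alpha_\vartheta-\alpha_\rho)+\tfrac23\alpha_\rho$$

*satisfies $\operatorname{Re}[e^{-\mathrm i\phi_{a,b}}(1-\sigma_l)]>0$ for all $l$ and all $\tau\in(0,\pi]$.*

*Proof* **Step 1: the permitted angles.** For $l=\pm1$ we have $\operatorname{Re}\sigma_l\le3^{1/3}/2<1$. Together with (3.1), this gives $\operatorname{Re}[e^{-\mathrm i\phi}(1-\sigma_l)]>0$ for all $\phi\in[0,\phi_*]$.

For $l=0$ we have $\operatorname{Im}\sigma_0<0$. So, for $\phi\in[0,\phi_*]$, the required inequality is equivalent to

$$\phi>\phi_-:=\arg(1-\sigma_0)-\pi/2.$$

In particular, $\phi_-<\phi_*$. As $\phi_{a,b}\ge0$, it suffices to arrange that $\phi_-<\phi_{a,b}\le\phi_*$ on $(0,\pi]$.

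The identity $1-\sigma_0^3=(1-w)(1-\vartheta w)$ gives

$$\phi_-=\alpha_\vartheta-\tau/2-\arg(1+\sigma_0+\sigma_0^2). \tag{3.2}$$

Therefore $\phi_{0,1}-\phi_-=\tau/6+\arg(\sigma_0^{-1}+1+\sigma_0)$. The number $\sigma_0^{-1}+1+\sigma_0$ has real part at least $2$. Its imaginary part has modulus at most $(3^{1/3}-3^{-1/3})\tau/3\le\tau/4$. Hence

$$\phi_{0,1}-\phi_-\ge\tau/6-\tau/8>0. \tag{3.3}$$

**Step 2: densities.** Differentiation in $r$ shows that $\alpha_r$ has density $\mathbf 1_{(0,r)}$ for $0\le r\le1$, and that $\tau/2$ has density $\mathbf 1_{(-1,0)}$.

In the half-plane $\operatorname{Im}w<0$, put $\sigma=w^{1/3}E(w)^{1/3}$. This function equals $\sigma_0$ on the unit semicircle. Since $\arg w$ and $\arg E$ have opposite signs, $|\arg\sigma|<\pi/3$. Thus $\arg(1+\sigma+\sigma^2)$ is bounded and harmonic. Its boundary value $B(x)$ equals $-g(|\nu(x)|)$ for $x<0$, equals $0$ for $0<x<1/\rho$, and equals $g(|\nu(x)|)$ for $x>1/\rho$, where

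$$g(y)=\frac\pi3+\arctan\Big(\sqrt3\tanh\frac{\ln y}{6}\Big).$$

The function $g$ increases from $0$ to $2\pi/3$. By Poisson's formula, $\arg(1+\sigma_0+\sigma_0^2)$ has density $(B(r)+B(1/r))/\pi$.

By (3.2), the density of $\phi_-$ is $1-g(|\nu(1/r)|)/\pi$ on $(0,\rho)$. On $(-1,0)$ it is

$$-1+\big(g(|\nu(r)|)+g(|\nu(1/r)|)\big)/\pi.$$

The last expression is negative. If $|r|\le2/5$, then $|\nu(r)|<1$ and so $g(|\nu(r)|)<\pi/3$. If $|r|\ge2/5$, then $|\nu(r)|\le3$ and $|\nu(1/r)|\le12$, and $g(3)+g(12)\le\frac{2\pi}3+\frac{\sqrt3}6\ln36<\pi$.

We have obtained the following densities.

| | $(-1,0)$ | $(0,\rho)$ | $(\rho,\vartheta)$ | $(\vartheta,1)$ |
|---|---|---|---|---|
| $\phi_*$ | $0$ | $1$ | $2/3$ | $2/3$ |
| $\phi_{a,b}$ | $0$ | $2/3$ | $b$ | $a$ |
| $\phi_-$ | negative | increasing from $1/3$ to $1$ | $1$ | $0$ |

**Step 3: interpolation.** If $\phi_{0,1}\le\phi_*$ everywhere, we are done by (3.3). Otherwise, consider the quotient $(\phi_*-\phi_-)/(\phi_{0,1}-\phi_-)$. It is continuous and positive on $(0,\pi]$, equals $1$ at $\pi$, and tends to $\infty$ at $0$. So it attains a minimum $c\in(0,1)$ at some $\tau_0\in(0,\pi)$. The function $\chi=(1-c)\phi_-+c\phi_{0,1}$ satisfies

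$$\phi_-<\chi\le\phi_*,\qquad\chi(\tau_0)=\phi_*(\tau_0),\qquad\chi'(\tau_0)=\phi_*'(\tau_0).$$

By the table, there is $r_1\in(0,\rho)$ such that the following hold for all $a\in[0,\frac23]$ and $b\in[\frac23,1]$.

- The density of $\phi_{a,b}-\chi$ is nonnegative on $(-1,r_1)$, nonpositive on $(r_1,\vartheta)$, and equal to $a$ on $(\vartheta,1)$.
- The density of $\phi_*-\phi_{a,b}$ is nonnegative on $(-1,\rho)$, nonpositive on $(\rho,\vartheta)$, and equal to $\frac23-a$ on $(\vartheta,1)$.

At $\tau_0$ we have $\phi_{a,2/3}<\phi_*=\chi<\phi_{0,1}\le\phi_{a,1}$. Hence $\phi_{a,b}(\tau_0)=\phi_*(\tau_0)$ for a unique $b=b(a)\in(\frac23,1)$, which depends continuously on $a$.

For $a=0$, Lemma 2.7(a) applied to $\chi-\phi_{a,b(a)}$ gives $\phi_{a,b(a)}'(\tau_0)\ge\phi_*'(\tau_0)$. For $a=\frac23$, the same lemma applied to $\phi_{a,b(a)}-\phi_*$ gives the reverse inequality. So the derivatives agree for some $a$. For this $a$, Lemma 2.7(b) applies to both differences in the list above. It yields $\chi\le\phi_{a,b(a)}\le\phi_*$ on $(0,\pi)$, and by continuity also at $\pi$. ∎

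**Lemma 3.6** *For every $m\ge2$ there are a function $M$ on the unit circle and a constant $c>0$ such that*

(a) *$M|E|^{-2k/N}$ is admissible for $k=0,\dots,m-1$;*

(b) *$\operatorname{Re}[\overline{M(w)}(1-\sigma)]\ge c|1-\sigma|^2$ whenever $w\ne1$ and $\sigma^N=\nu(w)$;*

(c) *$M(1)>0$ and $M(w)-M(1)=O(|1-w|)$.*

*Proof* By conjugation, it suffices to check (b) for $\tau\in(0,\pi]$. Put $M_0=(1-w)\overline{H(w)}$, where

$$H(w)=\begin{cases}(1-w)^{1-2/N}(1-\rho w)^{-1/N},& m\ge3,\\ (1-w)^{1-a}(1-\vartheta w)^{a-b}(1-\rho w)^{b-2/3},&m=2,\end{cases}$$

with $a,b$ from Lemma 3.5. The argument of $M_0$ is $\phi_*$ in the first case and $\phi_{a,b}$ in the second. By (3.1) and Lemma 3.5,

$$\operatorname{Re}[\overline{M_0}(1-\sigma_l)]>0\quad\text{on }(0,\pi],\ \text{for all } l. \tag{3.4}$$

Up to a positive constant, $M_0|E|^{-2k/N}$ equals

$$(1-w)(1-\rho w)^{-k/N}\cdot\overline{H(w)(1-\rho w)^{-k/N}}.$$

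Both factors come from $\mathcal D$ by Lemma 2.6(b), except for the second factor when $m\ge3$ and $k=m-1$. That case is Lemma 2.6(c). Its hypothesis is automatic for $N\ge5$, and it follows from $\vartheta<0.82$ for $N=4$. So $M_0$ satisfies (a), by Lemma 2.6(a).

It remains to correct $M_0$ near $w=1$. For $r\in(\rho,1)$, put $L=(1-rw)\overline{(1-\rho w)}$. The same factorization shows that $L$ satisfies (a). As $\tau\to0$,

$$1-\sigma_0=\mathrm i(1-\vartheta)\tau/N+O(\tau^2),\qquad L/|L|=1+\mathrm i\ell\tau+O(\tau^2),\qquad \ell=\frac r{1-r}-\vartheta.$$

Therefore

$$\operatorname{Re}[\bar L(1-\sigma_0)]/|L|=\big(\ell(1-\vartheta)/N+c_0\big)\tau^2+O(\tau^3),$$

where $c_0$ does not depend on $r$. Fix $r$ so close to $1$ that the coefficient of $\tau^2$ is positive. For each of the other roots, $\operatorname{Re}[\bar L(1-\sigma_l)]$ has a positive limit as $\tau\to0$. So $L$ satisfies the inequality in (b) on some interval $(0,\tau_1]$.

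On $[\tau_1,\pi]$, the left side of (3.4) is bounded away from zero. Thus $M=M_0+\varepsilon L$ satisfies (a) and (b) for small $\varepsilon>0$. Since $H$ is bounded, it also satisfies (c). ∎

From now on we write $\Delta_n=x_n-x_{n-1}$ and $X_n=(x_{n-1},x_n)\in\mathcal H^2$.

**Lemma 3.7** *There are $K,C>0$, depending only on $m$ and $\vartheta$, with the following property. Let $S\in\mathcal S_m$ with $S0=0$, and let*

$$z_n=x_n+\vartheta\Delta_n,\qquad x_{n+1}=Sz_n+\epsilon_n\qquad(n\ge1),$$

*where $x_0,x_1,\epsilon_n\in\mathcal H$ are arbitrary. Then, for every $b\ge1$,*

$$\begin{aligned}\|x_{b+1}\|^2-\vartheta\|x_b\|^2&+\sum_{n=1}^b\big(\|z_n-Sz_n\|^2+\|\Delta_n\|^2\big)\\&\le\sum_{n=1}^b\big(K\langle z_n,\epsilon_n\rangle+C\|\epsilon_n\|^2\big)+C\|X_1\|\max_{0\le n\le b+1}\|x_n\|.\end{aligned} \tag{3.5}$$

*Proof* Constants in this proof are positive and depend only on $m$ and $\vartheta$. Put $\delta=\|X_1\|$. We shall use the elementary inequality

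$$\|z_n\|^2\le\|x_n\|^2+\vartheta(\|x_n\|^2-\|x_{n-1}\|^2)+2\|\Delta_n\|^2. \tag{3.6}$$

**Step 1: square-summable orbits.** Assume that $(x_n)$ and $(\epsilon_n)$ are square-summable, and put $R=\sup_n\|x_n\|$. We work in a product of copies of $\mathcal H$, with inner product $\sum_i\omega_i\langle\cdot,\cdot\rangle$, and identify $\mathcal H$ with the diagonal. For $n\ge1$, put

$$y_n^0=z_n,\qquad y_n^j=(P_{i,j}\cdots P_{i,1}z_n-P_{i,j}\cdots P_{i,1}0)_i\quad(1\le j\le m),\qquad y_n^N=Sz_n.$$

Let $Y_j$ be the transform of $y^j$, and put $\mathcal E=\sum_{j=1}^N\|Y_j-Y_{j-1}\|_2^2$. Then $\|z-Sz\|_2^2\le N\mathcal E$. Since $\Delta_{n+1}=\vartheta\Delta_n+Sz_n-z_n+\epsilon_n$, we get

$$\|\Delta\|_2\le C(\delta+\sqrt{\mathcal E}+\|\epsilon\|_2). \tag{3.7}$$

The recurrence also gives

$$Y_0=\nu Y_N+G,\qquad G=\nu\hat\epsilon+e,\qquad e=z_1w-\vartheta x_1w^2.$$

Put $M_j=M|E|^{2(j-m)/N}$ for $1\le j\le N$. By Lemmas 2.5 and 3.6(a),

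$$\oint\operatorname{Re}\langle M_jY_j,Y_j-Y_{j-1}\rangle\le0 \tag{3.8}$$

for $j\le m$. For $j=N$ the integrand vanishes, because $Y_N$ is the orthogonal projection of $Y_m$ onto the diagonal.

Put $\tilde Y_0=\nu Y_N$, and $\tilde Y_j=Y_j$ for $j\ge1$. For fixed $w$, let $Z=(|E|^{j/N}Y_j)_{j=1}^N$, and define

$$\Sigma(Z_1,\dots,Z_N)=|E|^{1/N}\Big(\frac{\nu}{|\nu|}Z_N,Z_1,\dots,Z_{N-1}\Big).$$

The operator $\Sigma$ is normal, and $\Sigma^N=\nu I$. Decomposing $Z$ into its eigenspaces and using Lemma 3.6(b), we obtain

$$\begin{aligned}\sum_{j=1}^N\operatorname{Re}\langle M_jY_j,Y_j-\tilde Y_{j-1}\rangle&=|E|^{-2m/N}\operatorname{Re}\langle MZ,Z-\Sigma Z\rangle\\&\ge\frac c9\|Z-\Sigma Z\|^2\ge\frac c9\sum_{j=1}^N\|Y_j-\tilde Y_{j-1}\|^2.\end{aligned}$$

Integrating and using (3.8) yields

$$\mathcal E\le\frac{18}c\oint\operatorname{Re}\langle M_1Y_1,e+\nu\hat\epsilon\rangle+2\|G\|_2^2. \tag{3.9}$$

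The coefficients of $M_1$ are summable and $\|y^1_n\|\le3R$. Hence the term containing $e$ is at most $C\delta R$. For the other term, write

$$\bar\nu M_1Y_1=M(1)Y_0+(\bar\nu M_1-M(1))Y_0+\bar\nu M_1(Y_1-Y_0).$$

We have $\|(1-w)Y_0\|_2\le C(\delta+\|\Delta\|_2)$. By Lemma 3.6(c) and (3.7), the last two summands therefore have $L^2$ norm at most $C(\delta+\sqrt{\mathcal E}+\|\epsilon\|_2)$. Insert this in (3.9), absorb $\sqrt{\mathcal E}$ by Young's inequality, and use (3.7) and $\delta\le\sqrt2R$. Since $M(1)>0$, we obtain, with some $K_1>0$,

$$\mathcal E+\|z-Sz\|_2^2+\|\Delta\|_2^2\le K_1\sum_n\langle z_n,\epsilon_n\rangle+C\|\epsilon\|_2^2+C\delta R. \tag{3.10}$$

Suppose in addition that $\epsilon=0$. Then $\|x_{n+1}\|\le\|z_n\|$, and summing (3.6) gives $(1-\vartheta)R^2\le\delta^2+2\|\Delta\|_2^2$. By (3.10),

$$R\le C\delta,\qquad\mathcal E\le C\delta^2. \tag{3.11}$$

**Step 2: continuation.** For $0\le\mu<1$, the operator $\mu S=\mu S+(1-\mu)P_{\{0\}}$ lies in $\mathcal S_m$. In this representation, $\mathcal E\ge(1-\mu)\|z\|_2^2$. By (3.11), every square-summable orbit of $\mu S$ with $\epsilon=0$ satisfies

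$$\sum_n\|X_n\|^2\le C\|X_1\|^2/(1-\mu). \tag{3.12}$$

Call $\mu$ *good* if all orbits of $\mu S$ with $\epsilon=0$ are square-summable. Clearly $0$ is good. Fix $\bar\mu<1$. By (3.12), there is an integer $n_0$ such that, for every good $\mu\le\bar\mu$, each orbit reduces $\|X_n\|$ by a factor of at least $4$ within $n_0$ steps.

The maps $\Phi_\mu:X_n\mapsto X_{n+1}$ fix $0$, are $3$-Lipschitz, and satisfy $\|\Phi_\mu X-\Phi_{\mu'}X\|\le3|\mu-\mu'|\|X\|$. Hence

$$\|\Phi_\mu^nX-\Phi_{\mu'}^nX\|\le n3^n|\mu-\mu'|\|X\|.$$

If $\mu\le\bar\mu$ is good and $|\mu-\mu'|\le1/(4n_03^{n_0})$, then each orbit of $\Phi_{\mu'}$ at least halves its norm within $n_0$ steps. Repeating this gives geometric decay, so $\mu'$ is good. It follows that every $\mu<1$ is good.

**Step 3: arbitrary orbits.** Run the recurrence for $\mu S$ with the given $x_0,x_1,\epsilon_1,\dots,\epsilon_b$, and with zero errors afterwards. This orbit is square-summable by Step 2. By (3.11), its supremum is at most $C$ times its maximum over $n\le b+1$. Apply (3.10), discard the terms with $n>b$ on the left, and let $\mu\to1$. For the original orbit we get

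$$\sum_{n=1}^b\big(\|z_n-Sz_n\|^2+\|\Delta_n\|^2\big)\le\sum_{n=1}^b\big(K_1\langle z_n,\epsilon_n\rangle+C\|\epsilon_n\|^2\big)+C\delta\max_{n\le b+1}\|x_n\|. \tag{3.13}$$

Finally,

$$\|x_{n+1}\|^2\le\|z_n\|^2+2\langle z_n,\epsilon_n\rangle+\|z_n-Sz_n\|^2+2\|\epsilon_n\|^2.$$

Insert (3.6), sum over $n\le b$, and add three times (3.13). This gives (3.5) with $K=3K_1+2$. ∎

### 3.1 Inertial Krasnosel'skiĭ–Mann algorithm

**Algorithm 3.8** (iKMA with constant parameters) Given $\vartheta\in(0,1)$, $s\in(0,1]$ and $x_0,x_1\in\mathcal H$, set

$$z_n=x_n+\vartheta(x_n-x_{n-1}),\qquad x_{n+1}=(1-s)z_n+sSz_n\qquad(n\ge1).$$

**Theorem 3.9** *Let $m\ge2$, $S\in\mathcal S_m$, $\operatorname{Fix}(S)\ne\emptyset$ and $0<\vartheta<\vartheta_m$. Then the sequence generated by Algorithm 3.8 converges weakly to a fixed point of $S$. Moreover, for every $x^*\in\operatorname{Fix}(S)$,*

$$\sum_{n\ge1}\big(\|x_n-x_{n-1}\|^2+s^2\|z_n-Sz_n\|^2\big)\le C\big(\|x_0-x^*\|^2+\|x_1-x^*\|^2\big), \tag{3.14}$$

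*where $C$ depends only on $m$ and $\vartheta$.*

*Proof* Translate so that $x^*=0$. Apply Lemma 3.7 to $(1-s)I+sS\in\mathcal S_m$ with $\epsilon=0$. Taking $b+1$ to be an index at which $\|x_n\|$ attains its maximum over an initial segment, we get $\sup_n\|x_n\|\le C\|X_1\|$. Then (3.5) gives (3.14).

By (3.6) and Lemma 2.3, $\lim_n\|x_n-x^*\|$ exists, and this holds for every fixed point $x^*$. By (3.14), $z_n-x_n\to0$ and $z_n-Sz_n\to0$. Demiclosedness and Lemma 2.2 complete the proof. ∎

**Theorem 3.10** *For each $m\ge2$ there is $S\in\mathcal S_m$ on $\mathbb R^4$, the mean of two products of orthogonal projections onto two-dimensional subspaces, with the following property. Algorithm 3.8 with $s=1$ has a non-convergent orbit for $\vartheta=\vartheta_m$, and an exponentially growing orbit for every $\vartheta\in(\vartheta_m,1)$.*

*Proof* Choose $\tau$ with $\Lambda_m(\vartheta_m,\tau)=0$. For these parameters, put $w_0=e^{-\mathrm i\tau}$ and $\eta=1/\sigma_0$. Then $\operatorname{Re}(e^{-\mathrm i\pi/N}\eta)=\cos(\pi/N)$ and $0<\arg\eta\le\pi/N$. Hence $\eta=1-u+u\zeta$, where $\zeta=e^{2\pi\mathrm i/N}$ and $0<u\le\frac12$.

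In $\mathbb C^2=\mathbb R^4$, let $P_j$ be the projection onto the complex line spanned by

$$e_j=(\sqrt{1-u},\sqrt u\,\zeta^{-j}),\qquad j=0,\dots,N.$$

Then $e_N=e_0$ and $P_je_{j-1}=\eta e_j$. Put $J=2P_0-I$ and

$$S=\tfrac12P_m\cdots P_1+\tfrac12(JP_mJ)\cdots(JP_1J).$$

We have $Se_0=\eta^mP_0e_m=\lambda e_0$, where $\lambda=\eta^N$. For any $\vartheta$, the sequence $x_n=w^{-n}e_0$ is an orbit whenever $w$ is a zero of

$$q(w)=w(1+\vartheta-\vartheta w)-1/\lambda.$$

For $\vartheta=\vartheta_m$, the point $w_0\ne1$ is such a zero, and the corresponding orbit does not converge.

For $\vartheta>\vartheta_m$ we have $q(w_0)=(\vartheta-\vartheta_m)w_0(1-w_0)$, and therefore

$$\operatorname{Re}\frac{w_0q'(w_0)}{q(w_0)}=\frac{1+3\vartheta}{2(\vartheta-\vartheta_m)}>1.$$

The left side is the sum of $\operatorname{Re}\frac{w_0}{w_0-w'}$ over the two zeros $w'$ of $q$. A zero with $|w'|\ge1$ contributes at most $\frac12$. So one zero lies in the open unit disc, and its orbit grows exponentially. ∎

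*Remark 3.11* The obstruction for (1.1) comes from pairing and averaging together. If $p=1$, every $\vartheta<1$ is allowed with $s=1$ [2, 8]. The same is true if every index has $U_i=I$ or $T_i=I$, because $S$ is then itself a proximal mapping. So the way the constraints are grouped in (1.1) changes the critical inertia.

### 3.2 Strong convergence: inertial NC-viscosity-type algorithm

As in [5], mappings $f_n:\mathcal H\to\mathcal H$ are *nearly contractive* with $\{(\kappa_n,a_n)\}\subset[0,1)\times[0,\infty)$ if $a_n\to0$ and

$$\|f_n(x)-f_n(y)\|\le\kappa_n\|x-y\|+a_n\qquad\text{for all }x,y\in\mathcal H.$$

**Algorithm 3.12** (iNCVA with constant inertia) Given $\vartheta\in(0,1)$, $s\in(0,1]$, $t_n\in(0,1]$ and $x_0,x_1\in\mathcal H$, set

$$z_n=x_n+\vartheta(x_n-x_{n-1}),\qquad x_{n+1}=(1-s)z_n+s\big(t_nf_n(z_n)+(1-t_n)Sz_n\big).$$

**Theorem 3.13** *Let $m\ge2$, $S\in\mathcal S_m$, $\operatorname{Fix}(S)\ne\emptyset$ and $0<\vartheta<\vartheta_m$. Let $f$ be a contraction, and let $x^*=P_{\operatorname{Fix}(S)}f(x^*)$. Assume that*

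(C1) *$t_n\to0$ and $\sum t_n=\infty$;*

(C2) *$\{f_n\}$ is nearly contractive, $\kappa_n\to\kappa<1$, and $f_n(x^*)\to f(x^*)$.*

*Then the sequence generated by Algorithm 3.12 converges strongly to $x^*$.*

*Proof* Translate so that $x^*=0$. Put $v=f(0)$ and $\beta=(1-\kappa)/4$. Then $\langle v,y\rangle\le0$ for all $y\in\operatorname{Fix}(S)$.

For every $\eta>0$ there is $C_\eta$ such that

$$\langle v,z\rangle+\langle z,z-Sz\rangle\le\eta+\beta\|z\|^2+C_\eta\|z-Sz\|^2\qquad(z\in\mathcal H).$$

Otherwise, choose points $z^l$ violating this with $C_\eta=l$. By Young's inequality they are bounded, and $z^l-Sz^l\to0$. A weak cluster point $y$ would then be a fixed point with $\langle v,y\rangle\ge\eta$, which is impossible.

By (C2), it follows that for all large $n$

$$\langle z_n,f_n(z_n)-Sz_n\rangle\le2\eta-2\beta\|z_n\|^2+C_\eta\|z_n-Sz_n\|^2.$$

Write $x_{n+1}=Tz_n+\epsilon_n$, where $T=(1-s)I+sS$ and $\epsilon_n=st_n(f_n(z_n)-Sz_n)$. We have

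$$\|\epsilon_n\|^2=O\big(t_n^2(1+\|z_n\|^2)\big),\qquad\|X_n\|^2\le4\|z_n\|^2+10\|\Delta_n\|^2.$$

Fix $d>0$, and take $\eta=\beta d^2/12$ and $c=Ks\beta/4$. Since $t_n\to0$, for all large $n$

$$K\langle z_n,\epsilon_n\rangle+C\|\epsilon_n\|^2-\|z_n-Tz_n\|^2-\|\Delta_n\|^2\le ct_n(d^2-\|X_n\|^2).$$

Apply Lemma 3.7 to $T$, starting at a large index $a$. For $b\ge a$, it gives

$$\|x_{b+1}\|^2\le\vartheta\|x_b\|^2+C\|X_a\|\max_{a-1\le n\le b+1}\|x_n\|+c\sum_{n=a}^bt_n(d^2-\|X_n\|^2). \tag{3.15}$$

Suppose that $\|X_n\|\ge2d$ for $a\le n\le b$. Using (3.15) at an index where the maximum is attained, we find that

$$\max_{a-1\le n\le b+1}\|x_n\|\le C'\|X_a\|, \tag{3.16}$$

where $C'$ depends only on $m$ and $\vartheta$. If $\|X_n\|\ge2d$ held for all large $n$, the orbit would thus be bounded. The right side of (3.15) would then tend to $-\infty$, by (C1). So $\|X_n\|<2d$ infinitely often.

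Every sufficiently late maximal run of indices with $\|X_n\|\ge2d$ therefore begins at an index $a$ with

$$\|X_a\|\le3\|X_{a-1}\|+\|\epsilon_{a-1}\|\le7d.$$

By (3.16), $\limsup_n\|x_n\|\le\max\{2,7C'\}\,d$. Since $d>0$ was arbitrary, $x_n\to0$. ∎

*Remark 3.14* The number $\vartheta_m$ cannot be increased in Theorem 3.13. Take $S$ from Theorem 3.10, with $\vartheta>\vartheta_m$, $s=1$, $f_n=0$ and $t_n=1/(n+1)$. On $\mathbb Ce_0$ we get a scalar second-order recurrence with nonzero, convergent coefficients. One limiting characteristic root has modulus greater than $1$, and the product of the two roots has modulus $\vartheta|\lambda|<1$. For limiting roots of distinct moduli, Perron's theorem [7, Sect. 8.2] provides, for each root, a solution whose successive quotients tend to that root. So some orbit is unbounded.

## 4 Applications

We first answer the question of the introduction.

**Theorem 4.1** *Consider the GSCFPP with proximal mappings $U_i,T_i$ and $\Gamma\ne\emptyset$. Let $S$ be given by (1.1), with $\gamma_i>0$ and $\gamma_i\|A_i\|^2\le1$.*

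- *(iKMA) For $\vartheta\in(0,1)$, Algorithm 3.8 converges weakly to a point of $\Gamma$ for all such problems, all $s\in(0,1]$ and all initial points if and only if $\vartheta<\vartheta_2$.*
- *(iNCVA) If $0<\vartheta<\vartheta_2$, $f$ is a contraction, and (C1) and (C2) hold, then Algorithm 3.12 converges strongly to $x^*=P_\Gamma f(x^*)$.*

*Proof* Convergence follows from Lemmas 2.1 and 3.2 and Theorems 3.9 and 3.13. The operator in Theorem 3.10 with $m=2$ has the form (1.1), with $p=2$, $A_i=I$ and $\gamma_i=1$, and $0\in\Gamma$. ∎

Next, consider the multiple-set split monotone variational inclusion problem of [5, Sect. 4], in the case where all the operators are subdifferentials:

$$0\in\partial F_i(x)+\nabla\tilde F_i(x),\qquad0\in\partial G_i(Ax)+\nabla\tilde G_i(Ax),\qquad i=1,\dots,p. \tag{4.1}$$

Here $A:\mathcal H\to\mathcal K$ is bounded and linear. The functions $F_i,G_i$ are proper, convex and lower semicontinuous, and $\tilde F_i,\tilde G_i$ are convex with $1/\lambda$-Lipschitz gradients. Problem (4.1) is the GSCFPP with $A_i=A$ and

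$$U_i=(I+\lambda\partial F_i)^{-1}(I-\lambda\nabla\tilde F_i),\qquad T_i=(I+\lambda\partial G_i)^{-1}(I-\lambda\nabla\tilde G_i).$$

**Theorem 4.2** *Suppose that (4.1) has a solution, $\gamma_i>0$, $\gamma_i\|A\|^2\le1$ and $0<\vartheta<\vartheta_4$. Then Algorithm 3.8 converges weakly to a solution. If $f$ is a contraction and (C1) and (C2) hold, then Algorithm 3.12 converges strongly to $x^*=P_\Gamma f(x^*)$.*

*Proof* Put $B_i=\sqrt{\gamma_i}A$ and $\tilde T_i(y)=\sqrt{\gamma_i}\,T_i(y/\sqrt{\gamma_i})$. The operator

$$W_i=\begin{pmatrix}B_i&(I-B_iB_i^*)^{1/2}\\(I-B_i^*B_i)^{1/2}&-B_i^*\end{pmatrix}:\mathcal H\oplus\mathcal K\to\mathcal K\oplus\mathcal H$$

is unitary. The first component of $W_i^*(\tilde T_i\oplus I)W_i(x,0)$ is $B_i^*\tilde T_iB_ix+(I-B_i^*B_i)x=V_ix$.

Each of $U_i\oplus0$ and $W_i^*(\tilde T_i\oplus I)W_i$ is a composition of two proximal mappings. Hence

$$\sum_i\omega_i(U_i\oplus0)W_i^*(\tilde T_i\oplus I)W_i$$

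belongs to $\mathcal S_4$. It takes its values in $\mathcal H\oplus\{0\}$, where it agrees with $S$. Apply Lemma 2.1 and Theorems 3.9 and 3.13, with $f\oplus0$ and $f_n\oplus0$ in place of $f$ and $f_n$. ∎

We do not claim that $\vartheta_4$ is sharp for (4.1).

## 5 Numerical example

Approximate evaluation of Definition 3.3 gives $\vartheta_2\approx0.9249$, $\vartheta_3\approx0.81$ and $\vartheta_4\approx0.70$. The proofs use only the bounds in Lemma 3.4.

*Example 5.1* Let $\mathcal H=\mathbb C^2$ and $\zeta=e^{2\pi\mathrm i/3}$. Let $T_1$ and $U_1$ be the projections onto $\mathbb C(8,\bar\zeta)$ and $\mathbb C(8,\zeta)$, respectively. Let $T_2$ and $U_2$ be the projections onto the reflections of these planes in $\mathbb C(8,1)$. Take $A_i=I$, $\gamma_i=1$, $\omega_i=\frac12$ and $s=1$. Then $\Gamma=\{0\}$.

On $\mathbb C(8,1)$, the operator $S$ is multiplication by

$$\lambda=\Big(\frac{64+\zeta}{65}\Big)^3\approx0.93183+0.03814\,\mathrm i.$$

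For generic initial points in this plane, the growth factor per step is the largest modulus of a root of $\mu^2-(1+\vartheta)\lambda\mu+\vartheta\lambda=0$.

| $\vartheta$ | $0$ | $0.5$ | $0.8$ | $0.9$ | $0.95$ |
|---|---|---|---|---|---|
| growth factor | $0.933$ | $0.865$ | $0.935$ | $0.987$ | $1.013$ |

Moderate inertia accelerates the method, while $\vartheta=0.95$ makes it diverge.

The experiment in [5, Example 5.1] uses projections onto balls and boxes, with $\gamma_i=0.9/\|A_i\|^2$ and $s=0.8$. By Theorem 4.1, both algorithms converge there with the uncut value $\vartheta_n\equiv0.8$.

## 6 Conclusion

For consistent problems with proximal mappings and $\gamma_i\|A_i\|^2\le1$, condition (1.3) holds automatically for every constant inertia below $\vartheta_2=0.924\ldots$. In the same range, the viscosity algorithm needs no condition on its iterates. The bound is sharp over all relaxations $s\in(0,1]$. We have not determined the exact bound for a fixed $s<1$, for longer steps, or for variable inertia, nor the behavior of the viscosity algorithm at the critical value itself.
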